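\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\RR}{\mathrm{RR}_\eps}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Hb}{H_{\mathrm b}}
\newcommand{\teff}{t_{\mathrm{eff}}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}

\title{Cross-Silo De-Anonymization by Pure Synergy:\\
Threshold, Exact Price, and Impossibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
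\maketitle

\begin{abstract}
Liu and Li showed that $\Theta(\log n/\eps^2)$ locally private silos
suffice to identify one person among $n$. Separately, they showed that
two silos can jointly leak a secret about which each one says nothing.
We ask how many silos identification takes when \emph{every coalition
of $t$ silos} must say nothing about the target. We call such a system
\emph{$t$-silent}.

Iterating their XOR construction costs exponentially many silos in $t$.
We prove that the true threshold, over all $\eps$-private mechanisms and
all correlations among records, is $\Theta((t+\log n)/\eps^2)$ for
$\eps\le1$. We also determine its order for every leakage tolerance
$\eta\le1/2$ granted to the coalitions. For randomized response with
capacity $I_\eps$ and fixed $t$, silence costs exactly
$\lfloor t/2\rfloor\ln\ln n/I_\eps+O(1)$ additional silos. Its cost is
of lower order than the threshold if and only if $t=o(\log n)$.

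There is also a limit to silence. If $k$ silos are $t$-silent with
$t\ge(1+\gamma)\eps^2k/8$ for a fixed $\gamma>0$, their entire transcript
is exponentially close to uninformative. As a consequence, there are
type~II wiretap channels with a binary symmetric main channel that have
positive semantic-security capacity but cannot carry a single bit with
perfect secrecy.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Suppose that $k$ organizations each publish an $\eps$-differentially
private ($\eps$-DP) report about the same unknown person. An auditor
examines every group of $t$ reports and finds that none carries any
information about who the person is. Can an adversary who collects all
$k$ reports still name the person? If so, how large must $k$ be?

The question joins two results of Liu and Li~\cite{LL}. The first puts
the de-anonymization threshold at $\Theta(\log n/\eps^2)$ when the
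reports $Y_i$ are conditionally independent given the identity $Z$. It
rests on the bound $I(Z;Y_1,\dots,Y_k)\le\sum_iI(Z;Y_i)$. The second
splits a secret bit into two XOR shares and applies randomized response
to each. The right side of that bound is then zero, while the left side
is of order $\eps^4$. Their paper does not ask whether leakage of this
second kind has a threshold of its own.

\subsection{Beyond Conditional Independence: The Synergy Question}

The XOR example suggests that hiding leakage is expensive. A bit split
into $t+1$ shares is invisible to any $t$ silos, but its bias after
randomized response is only $\tanh^{t+1}(\eps/2)$. Independent copies of
this construction therefore need on the order of
$(t+1)\log n/\tanh^{2t+2}(\eps/2)$ silos to identify a person. If this
were optimal, auditing small coalitions would give strong protection.
We show that the cost of hiding is instead \emph{additive} in $t$, and
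we compute it.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{The threshold (Theorem~\ref{thm:main}).}
Allow each coalition of $t$ silos a distinguishing advantage
$\eta=e^{-\lambda}\le1/2$. For $\eps\le1$, the least number of silos at
which identification is possible is
\[
\Theta\left(t+\frac{\ln n+\teff}{\eps^2}\right),\qquad
\teff=\min\left\{t,\ \frac{\lambda}{\ln\bigl(e+\lambda/(\eps^2t)\bigr)}\right\},
\]
with absolute constants. The lower bound comes from a composition
theorem that controls the leakage of all silos by that of small random
coalitions (Theorem~\ref{thm:comp}).

\item \textbf{The exact price of silence (Theorem~\ref{thm:price}).}
Under randomized response, with $t$ and the error probability fixed,
$t$-silence divides the largest identifiable population by
$\Theta(k^{\lfloor t/2\rfloor})$. The converse allows arbitrary record
distributions, with no linearity or uniformity assumption.

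\item \textbf{Impossibility (Theorem~\ref{thm:collapse}).}
For any $\eps$-DP mechanisms, exact silence of a fraction of the silos
greater than $2\tanh^2(\eps/4)$ makes the total leakage exponentially
small. For small $\eps$ this is half the fraction that strong data
processing inequalities require.

\item \textbf{A phase boundary (Theorem~\ref{thm:phase}).}
For randomized response we give an explicit curve in the
$(t/k,\ \ln n/k)$ plane above which identification fails. The curve is
exact for the worst-case posterior under uniform records. Its endpoint
separates perfect from semantic secrecy (Corollary~\ref{cor:wiretap}).
\end{enumerate}

\subsection{Paper Organization}

Sections~\ref{sec:related} and~\ref{sec:model} cover earlier work and the
model. Section~\ref{sec:comp} proves the composition theorem, and
Section~\ref{sec:mask} constructs silent systems. The thresholds are in
Section~\ref{sec:threshold} and the impossibility results in
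Section~\ref{sec:imp}. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss
consequences and open points.

\section{Related Work}\label{sec:related}

\paragraph{Cross-silo de-anonymization.}
The identification problem and the XOR example are from~\cite{LL}. With
no silence requirement, identification under randomized response is
coding for a binary symmetric channel. The case $t=0$ of
Theorem~\ref{thm:price} is therefore due to Polyanskiy, Poor and
Verd\'u~\cite{PPV}. Our achievability analysis is their random-coding
union bound.

\paragraph{Wiretap channels and secret sharing.}
Masking by a random codeword is the coset coding of Ozarow and
Wyner~\cite{OW}, which Nafea and Yener~\cite{NY} extended to a noisy main
channel. Goldfeld, Cuff and Permuter~\cite{GCP} found the capacity of
that model when the leakage need only tend to zero. Exact silence is the
bounded indistinguishability of Bogdanov et al.~\cite{BIVW}. For
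reconstruction from a subset of noiseless shares, perfect schemes are
known to be more constrained than statistical ones~\cite{BGK,Lin}. Here
all shares are seen through noise, and reconstruction may err.

\paragraph{Strong data processing.}
The closest earlier converse is the erasure comparison of Polyanskiy and
Wu~\cite{PW}; see also Samorodnitsky~\cite{Sam}. With the contraction
bound for $\eps$-DP mechanisms~\cite{AZ}, it gives
$I(Z;Y)\le I(Z;X_S\mid S)$, where $X_S$ contains each raw record
independently with probability $\tanh^2(\eps/2)$. This already yields
$k=\Omega(t/\eps^2)$ when any $t$ \emph{raw records} are independent of
$Z$, which covers exact silence under randomized response. Our hypotheses
concern only the published outputs. We also obtain the optimal dependence
on the tolerance, and improve the constant for exact silence.

\paragraph{Polynomial methods.}
Lemma~\ref{lem:lp} combines the meta-converse, in its linear-programming
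form~\cite{PPV,Mat}, with the polynomial bounds for orthogonal arrays of
Rao~\cite{Rao} and Delsarte~\cite{Del}. The endpoint of our phase
boundary is governed by the same extreme Krawtchouk zero as
Tiet\"av\"ainen's covering-radius bound~\cite{Tie}. Complex noise
parameters and polynomial extrapolation are established tools on the
Hamming cube; see Eskenazis and Ivanisvili~\cite{EI}. Bounds on large
marginals in terms of small ones are known for \emph{symmetric}
distributions~\cite{BMTW,Wil}, and~\cite{Wil} also uses Hahn polynomials.
Theorem~\ref{thm:comp} assumes independent noise in place of symmetry.

\section{Model, Definitions, and Assumptions}\label{sec:model}

\subsection{Setting}

The target is $Z\in[n]$, with $n\ge2$. Given $Z=z$, the target's records
$X=(X_1,\dots,X_k)$ have an arbitrary law $\mu_z$ on a product of finite
sets. Silo $i$ publishes $Y_i$ with law $M_i(X_i)$ on an arbitrary output
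space. The mechanism $M_i$ is $(\eps,\delta)$-DP if
$M_i(x)(A)\le e^\eps M_i(x')(A)+\delta$ for all records $x,x'$ and events
$A$. It is $\eps$-DP if this holds with $\delta=0$. A \emph{system}
consists of the laws $\mu_z$ and the mechanisms $M_i$, all known to the
adversary.

Write $P_z$ for the law of $Y=(Y_1,\dots,Y_k)$ given $Z=z$, and $P_z^S$
for its marginal on $S\subseteq[k]$. Let $P_e$ be the least error
probability of an estimator of $Z$ from $Y$. We write $\|\cdot\|$ for the
total variation norm of a complex measure, so that
$\TV(P,Q)=\frac12\|P-Q\|$. Logarithms are natural, and $\Hb$ is the
binary entropy.

An \emph{$\RR$ system} has binary records, and each silo flips its record
with probability $q=1/(1+e^\eps)$. Put
\[
\rho=1-2q=\tanh(\eps/2),\qquad I_\eps=\ln2-\Hb(q).
\]

\subsection{Silent Coalitions}

\begin{definition}[Silence]
A system is \emph{$(t,\eta)$-silent} if $\TV(P_z^S,P_{z'}^S)\le\eta$ for
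all $z,z'$ and all $|S|\le t$. It is \emph{$t$-silent} if this holds with
$\eta=0$, that is, if $I(Z;Y_S)=0$ whenever $|S|\le t$.
\end{definition}

\begin{definition}[Synergistic threshold]
$k^*(n,t,\eta,\eps)$ is the least $k$ for which some $(t,\eta)$-silent
system of $k$ $\eps$-DP silos has $P_e\le1/10$.
\end{definition}

The transition matrix of $\RR$ is invertible. Hence an $\RR$ system is
$t$-silent exactly when the laws $\mu_z$ agree on every set of at most
$t$ coordinates.

\subsection{Assumptions}

\begin{assumption}[Independent noise]\label{asm:noise}
Given $Z$ and $X=x$, the law of $Y$ is $\bigotimes_iM_i(x_i)$.
\end{assumption}

\begin{assumption}[Uniform prior]
$Z$ is uniform on $[n]$.
\end{assumption}

We do not assume that the outputs are independent given $Z$ alone.

\section{Composition Under Silence}\label{sec:comp}

Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

\begin{lemma}[Complex mixtures]\label{lem:complex}
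If $P,Q$ are probability measures and $\zeta\in\mathbb C$ has
$|\zeta|=r\ge1$, then $\|Q+\zeta(P-Q)\|\le1+4r^2h^2(P,Q)$.
\end{lemma}

\begin{proof}
Let $a,b\ge0$ be the square roots of the densities of $Q,P$. Then
\[
a^2+\zeta(b^2-a^2)=\bigl(a+\zeta(b-a)\bigr)^2+\zeta(1-\zeta)(b-a)^2.
\]
Since $2\int a(b-a)=-h^2$, the first term on the right has norm
$1+(r^2-\operatorname{Re}\zeta)h^2\le1+2r^2h^2$. The second has norm at
most $r(1+r)h^2\le2r^2h^2$.
\end{proof}

Fix two persons $z,z'$. Let $\Delta_m$ be the average of
$\TV(P_z^S,P_{z'}^S)$ over all sets $S$ of size $m$. By data processing,
$\Delta_m$ is nondecreasing in $m$.

\begin{theorem}[From coalitions to the full transcript]\label{thm:comp}
Let $\pi_1,\dots,\pi_k$ be probability measures on the output spaces, and
let $V=\sum_i\max_xh^2(M_i(x),\pi_i)$. For all integers
$1\le d\le t\le k$,
\[
\Delta_k\le\Bigl(\frac{4ek}{t}\Bigr)^{d}\Delta_t
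+\Bigl(\frac{650V}{d+1}\Bigr)^{(d+1)/2}.
\]
\end{theorem}

\begin{proof}
We may assume $0<650V<d+1$, since otherwise the claim is trivial.

\textbf{Step 1: high-order terms are small.}
Put $\phi=(\mu_z-\mu_{z'})/2$, so that $\sum_x|\phi(x)|\le1$. Define the
measure-valued polynomial
\[
G(\zeta)=\sum_x\phi(x)\bigotimes_{i=1}^k
\bigl(\pi_i+\zeta(M_i(x_i)-\pi_i)\bigr)=\sum_{j=0}^k\zeta^jG_j.
\]
Then $\|G(1)\|=\Delta_k$. Choose $r\ge2$ by $r^2=(d+1)/(8V)$.
Lemma~\ref{lem:complex} gives $\|G(\zeta)\|\le e^{4r^2V}=e^{(d+1)/2}$ on
$|\zeta|=r$. By Cauchy's formula, $\|G_j\|\le r^{-j}e^{(d+1)/2}$. Hence
\[
T:=\sum_{j>d}\|G_j\|\le2\Bigl(\frac{8eV}{d+1}\Bigr)^{(d+1)/2}.
\]

\textbf{Step 2: coalitions see a polynomial in their size.}
Expanding the product gives $G_j=\sum_{|U|=j}G_U$, where $U$ is the set
of positions contributing the factor $M_i(x_i)-\pi_i$. For each $S$,
\[
\sum_{U\subseteq S}G_U
=\tfrac12(P_z^S-P_{z'}^S)\otimes\bigotimes_{i\notin S}\pi_i.
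\]
Averaging over $|S|=m\le t$ yields
$\bigl\|\sum_j\binom mj\binom kj^{-1}G_j\bigr\|\le\Delta_t$. Let
\[
A(m)=\sum_{j\le d}\binom mj\binom kj^{-1}G_j,
\]
a polynomial in $m$ of degree at most $d$. Put $b=\lfloor t/d\rfloor$ and
$u=bd\in[t/2,t]$. For integers $0\le m\le u$ and $j>d$ we have
$\binom mj/\binom kj\le(u/k)^d$. Therefore
$\|A(m)\|\le\Delta_t+(u/k)^dT$ for these $m$.

\textbf{Step 3: extrapolation.}
Interpolate $A$ at the nodes $0,b,\dots,db$. At the point $k$, the
absolute values of the Lagrange coefficients sum to at most
\[
\sum_{l=0}^d\frac{k^d}{b^d\,l!\,(d-l)!}=\frac{(2k/b)^d}{d!}
\le\Bigl(\frac{2ek}{u}\Bigr)^d.
\]
Thus $\Delta_k\le\|A(k)\|+T\le(4ek/t)^d\Delta_t+((2e)^d+1)T$. The claim
follows from $2((2e)^d+1)\le(2e)^{d+1}$ and $32e^3<650$.
\end{proof}

\begin{corollary}\label{cor:comp}
If every silo is $(\eps,\delta)$-DP, then for $1\le d\le t\le k$,
\[
\Delta_k\le\Bigl(\frac{4ek}{t}\Bigr)^{d}\Delta_t
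+\Bigl(\frac{163\,(\eps^2+8\delta)\,k}{d+1}\Bigr)^{(d+1)/2}.
\]
\end{corollary}

\begin{proof}
Let $f,g$ be the densities of $M_i(x),M_i(x')$. The functions
$f_1=\min(f,e^\eps g)$ and $g_1=\min(g,e^\eps f)$ each have integral at
least $1-\delta$, and they are within a factor $e^\eps$ of each other.
So $2\sqrt{fg}\ge2\sqrt{f_1g_1}\ge(f_1+g_1)\sech(\eps/2)$, and
\[
h^2(M_i(x),M_i(x'))\le2-2(1-\delta)\sech(\eps/2)\le\eps^2/4+2\delta.
\]
Apply Theorem~\ref{thm:comp} with $\pi_i=M_i(x')$ for any fixed $x'$.
\end{proof}

\section{Synergy at Scale: The Masked Construction}\label{sec:mask}

The iterated XOR construction hides each attribute separately. We instead
hide all attributes under one mask of small entropy, which the adversary
decodes together with the identity. From now on $s=\lfloor t/2\rfloor$,
and
\[
D(m,t)=2\min\Bigl\{(2m)^s,\ \sum_{j\le2s}\binom mj\Bigr\},\qquad
F_m(w)=\Pr[\Bin(m,\tfrac12)\le w].
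\]

\begin{proposition}[Masked attributes]\label{prop:mask}
For every $\eps>0$, $m\ge1$ and $0\le t\le m$, some $t$-silent $\RR$
system with $m$ silos satisfies
\[
P_e\le\E\min\{1,\ nD(m,t)F_m(W)\},\qquad W\sim\Bin(m,q).
\]
\end{proposition}

\begin{proof}
We first find a binary matrix with $m$ columns and at most
$\log_2D(m,t)$ rows in which any $2s+1$ or fewer columns are independent.
One choice is greedy: each new column avoids all sums of at most $2s$
earlier ones. This works with $l$ rows as soon as
$2^l>\sum_{j\le2s}\binom mj$. The other is the BCH matrix~\cite{ABI},
with $1+ls$ rows. Its columns are
$(1,\alpha,\alpha^3,\dots,\alpha^{2s-1})$ for distinct nonzero
$\alpha\in\mathbb F_{2^l}$, where $m<2^l\le2m$.

Let $\mathcal C$ be the row space of the smaller matrix, so that
$|\mathcal C|\le D(m,t)$. If $U$ is uniform on $\mathcal C$, any $t$ of
its coordinates are independent uniform bits. Give person $z$ an
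attribute vector $c_z\in\mathbb F_2^m$, and set $X=c_Z\oplus U$ with $U$
independent of $Z$. This system is $t$-silent for every choice of the
$c_z$.

The adversary outputs a person whose coset $c_z\oplus\mathcal C$ is
nearest to $Y$. Draw the $c_z$ independently and uniformly, and let $W$
be the number of flipped records. An error requires a point of another
person's coset within distance $W$ of $Y$. Each of these
$(n-1)|\mathcal C|$ points is uniform and independent of $(Y,W)$. The
union bound gives the claim on average, and hence for some choice of
the $c_z$.
\end{proof}

\begin{corollary}\label{cor:mask}
For $0<\eps\le1$ and $t\ge1$, some $t$-silent $\RR$ system with
$O((t+\ln n)/\eps^2)$ silos has $P_e\le1/10$.
\end{corollary}

\begin{proof}
Let $u=\lceil t+\ln n\rceil$ and $m=100u$. Store each of $m$ masked bits
in $b$ silos, where $b$ is the least odd integer with $b\ge40/\eps^2$.
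Any $t$ silos hold at most $t$ of the bits, so silence is preserved.
Since $\rho\ge\eps/3$, majority vote recovers each bit independently with
error probability at most $e^{-b\rho^2/2}\le1/8$. Apply
Proposition~\ref{prop:mask} at this flip probability. Hoeffding's
inequality and $D(m,t)\le2(100e)^u$ give
\[
P_e\le\Pr[W>m/4]+nD(m,t)F_m(m/4)
\le e^{-m/32}+2\bigl(100e^2e^{-12.5}\bigr)^u\le\tfrac1{10}.\qedhere
\]
\end{proof}

\begin{remark}[Pairwise and mutual independence]
For $t\ge2$, the outputs in Proposition~\ref{prop:mask} are pairwise
independent given $Z$ and have $I(Z;Y_i)=0$. Yet they identify the target
when $m$ is large. The conditional independence assumption of~\cite{LL},
which is written for pairs, must therefore be read as mutual independence.
\end{remark}

\section{Phase Transition Theorems}\label{sec:threshold}

\subsection{The Threshold for Arbitrary Mechanisms}

\begin{theorem}[Synergistic threshold]\label{thm:main}
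Let $n\ge2$, $t\ge1$, $0<\eps\le1$ and $0\le\eta\le1/2$. If $\eta=0$, put
$\teff=t$. Otherwise put
\[
\lambda=\ln\frac1\eta,\qquad v=\frac{\lambda}{\eps^2t},\qquad
\ell=\ln(e+v),\qquad\teff=\min\{t,\lambda/\ell\}.
\]
Then, with absolute implied constants,
\[
k^*(n,t,\eta,\eps)=\Theta\Bigl(t+\frac{\ln n+\teff}{\eps^2}\Bigr).
\]
Randomized response attains the upper bound.
\end{theorem}

\begin{proof}
\textbf{Lower bound.}
Take a $(t,\eta)$-silent system of $k$ $\eps$-DP silos with $P_e\le0.1$,
and put $\kappa=\eps^2k$. Let $z,z'$ be the two persons with the smallest
conditional error probabilities. These sum to at most $0.2$, so
$\Delta_k\ge0.8>\eta$. Hence $k>t$.

Any two output laws of one silo have relative entropy at most their
$\chi^2$-divergence, which is at most $(e^\eps-1)^2\le3\eps^2$. By Fano's
inequality and Assumption~\ref{asm:noise},
\[
0.4\ln n\le0.9\ln n-\Hb(0.1)\le I(Z;Y)\le I(X;Y)\le3\kappa.
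\]
Thus $\kappa=\Omega(\ln n)$, and in particular $\kappa\ge1/12$.

It remains to show $\kappa=\Omega(\teff)$. Let
$d=\lceil652\kappa\rceil\le664\kappa$. If $d>t$ we are done. Otherwise
Corollary~\ref{cor:comp} gives $0.8\le(4ek/t)^d\eta+1/4$. So $\eta>0$ and
\[
\lambda\le\ln2+d\ln(4ek/t)\le C\kappa\ln(ek/t),\qquad C=4\cdot664.
\]
If $k/t\ge v$, then $\kappa\ge\lambda\ge\lambda/\ell$. If $k/t<v$, then
$\ln(ek/t)\le2\ell$, and so $\kappa\ge\lambda/(2C\ell)$.

\textbf{Upper bound.}
For $\eta=0$ use Corollary~\ref{cor:mask}. For $\eta>0$, take the
$d$-silent system of that corollary with
\[
d=\min\bigl\{t,\ \lceil500(\eps^2t+\lambda/\ell)\rceil\bigr\}.
\]
Since $d\le1+500\eps^2t+500\teff$, it has the required number of silos.
We must check that it is $(t,\eta)$-silent, which is clear if $d=t$.

Suppose $d<t$ and $d<|S|\le t$. Apply Corollary~\ref{cor:comp} to the
subsystem $S$, with coalitions of size $d$. These leak nothing, so
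\[
\TV(P_z^S,P_{z'}^S)\le\Bigl(\frac{163\,\eps^2t}{d+1}\Bigr)^{(d+1)/2}
\]
for all $z,z'$. By the choice of $d$,
\[
\frac{d+1}{163\,\eps^2t}\ge3\Bigl(1+\frac v\ell\Bigr)
\ge\frac{e+v}{\ell}=\frac{e^\ell}{\ell}\ge e^{\ell/2}.
\]
Also $d+1\ge4\lambda/\ell$. The distance is therefore at most
$e^{-\lambda}=\eta$.
\end{proof}

\begin{remark}[The two extremes]\label{rem:regimes}
If $\eta\ge n^{-O(1)}e^{-\eps^2t}$, the threshold is
$\Theta(t+\ln n/\eps^2)$. If $\eta\le(\eps/2)^t$, it is
$\Theta((t+\ln n)/\eps^2)$, as for exact silence.
\end{remark}

\subsection{Key Lemma: A Linear Program for Randomized Response}

Let $B\sim\Bin(k,1/2)$ and $W\sim\Bin(k,q)$. Their likelihood ratio is
\begin{equation}\label{eq:L}
L(w)=\frac{\Pr[W=w]}{\Pr[B=w]}=\exp\bigl(kI_\eps-\eps(w-qk)\bigr).
\end{equation}
With $p$ ranging over real univariate polynomials, define
\begin{equation}\label{eq:Pi}
\Pi(k,t,n)=\min_{\deg p\le t}
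\Bigl\{\frac1n\E\,p(B)+\E\bigl(L(B)-p(B)\bigr)_+\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:lp}
\textup{(a)} Every $t$-silent $\RR$ system has $1-P_e\le\Pi(k,t,n)$.

\textup{(b)} Consider the $t$-silent $\RR$ systems in which the
unconditional law of $X$ is uniform. The maximum of $\Pr[Z=z\mid Y=y]$
over these systems and over all $z,y$ equals $\Pi(k,t,n)$.
\end{lemma}

\begin{proof}
\textbf{(a)} Let $|\cdot|$ denote Hamming weight. Since
$P_z(y)=2^{-k}\E_{\mu_z}L(|X\oplus y|)$,
\[
P_z(y)\le2^{-k}\E_{\mu_z}p(|X\oplus y|)
+2^{-k}\E_{\mu_z}(L-p)_+(|X\oplus y|).
\]
The function $x\mapsto p(|x\oplus y|)$ is a sum of functions of at most
$t$ coordinates, so the first term does not depend on $z$. The second
term is nonnegative, so its maximum over $z$ is at most its sum over $z$.
Substitute into $1-P_e=\frac1n\sum_y\max_zP_z(y)$, and use that
$|x\oplus y|$ has the law of $B$ when $y$ is uniform.

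\textbf{(b)} By symmetry take $z=1$ and $y=0$. Put
$g(x)=\Pr[Z=1\mid X=x]\in[0,1]$. The posterior is $\E[g(X)L(|X|)]$.
Silence forces $\E[gf]=\E[f]/n$ for every function $f$ of at most $t$
coordinates. Conversely, every such $g$ comes from a silent system: give
each other person conditional probability $(1-g)/(n-1)$.

Averaging over coordinate permutations, we may take $g$ to depend only
on $|x|$. The constraints become $\E[g(B)p(B)]=\E[p(B)]/n$ for
$\deg p\le t$, and $g=1/n$ is feasible. By linear-programming duality,
the maximum is
\[
\min_p\max_{0\le g\le1}\E\bigl[p(B)/n+g(B)(L(B)-p(B))\bigr]
=\Pi(k,t,n).\qedhere
\]
\end{proof}

In particular, if $\deg p\le t$, $p\ge0$ everywhere and $p\ge L$ on a set
$J$, then
\begin{equation}\label{eq:major}
\Pi(k,t,n)\le\frac1n\E\,p(B)+\Pr[W\notin J].
\end{equation}

\subsection{The Exact Price of Silence}

Fix $\eps>0$ and $\beta\in(0,1)$. Constants in this subsection may depend
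on both. Let $N(k,t)$ be the largest $n$ for which some $t$-silent $\RR$
system with $k$ silos has $P_e\le\beta$. With $\Phi$ the standard normal
distribution function, put
\[
\Lambda(k)=kI_\eps-\eps\sqrt{kq(1-q)}\,\Phi^{-1}(1-\beta)+\tfrac12\ln k.
\]

\begin{theorem}[Price of silence]\label{thm:price}
There are $c,C>0$ such that, for all large $k$ and all $0\le t\le ck$,
\[
\Lambda(k)-\ln D(k,t)-C\ \le\ \ln N(k,t)\ \le\
\Lambda(k)-s\ln\frac{\rho^2k}{4s}+C.
\]
Here $s=\lfloor t/2\rfloor$, and $s\ln(\rho^2k/4s)$ is read as $0$ when
$s=0$. In particular, for each fixed $t$,
\[
\ln N(k,t)=kI_\eps-\eps\sqrt{kq(1-q)}\,\Phi^{-1}(1-\beta)
+\Bigl(\frac12-\Bigl\lfloor\frac t2\Bigr\rfloor\Bigr)\ln k+O(1).
\]
\end{theorem}

\begin{proof}
Choose $C_0$ with $\max_w\Pr[W=w]\le C_0/\sqrt k$, and put
$a=\max\{2,\ C_0/(1-e^{-\eps})\}$. By the Berry--Esseen theorem there are
integers $w_\pm=qk+\sqrt{kq(1-q)}\,\Phi^{-1}(1-\beta)+O(1)$ with
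\[
\Pr[W<w_-]\le1-\beta-\frac a{\sqrt k},\qquad
\Pr[W>w_+]\le\beta-\frac a{\sqrt k}.
\]
By~\eqref{eq:L}, $\ln(\sqrt k\,L(w_\pm))=\Lambda(k)+O(1)$.

\textbf{Converse.} Let $c\le\eps\rho/4$, and take
\[
p(w)=L(w_-)\Bigl(\frac{k-2w}{k-2w_-}\Bigr)^{2s},\qquad
J=[w_-,\ qk+\rho k/4].
\]
On $J$ we have $k-2w\ge\rho k/2$, so
\[
\frac{d}{dw}\ln\frac{p(w)}{L(w)}=\eps-\frac{4s}{k-2w}\ge0.
\]
As $p(w_-)=L(w_-)$, this gives $p\ge L$ on $J$. Hoeffding's inequality
gives $\Pr[W>qk+\rho k/4]\le e^{-\rho^2k/8}$. Hence
$\Pr[W\notin J]\le1-\beta-1/\sqrt k$ for large $k$.

If $P_e\le\beta$, Lemma~\ref{lem:lp}(a) and~\eqref{eq:major} now give
$n\le\sqrt k\,\E\,p(B)$. The variable $k-2B$ is a sum of $k$ independent
signs, so $\E(k-2B)^{2s}\le(2s-1)!!\,k^s\le(sk)^s$. Therefore
\[
n\le\sqrt k\,L(w_-)\Bigl(\frac{4s}{\rho^2k}\Bigr)^s.
\]

\textbf{Achievability.} By~\eqref{eq:L}, summing a geometric series gives
\[
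F_k(w)=\sum_{j\le w}\frac{\Pr[W=j]}{L(j)}\le\frac{a}{\sqrt k\,L(w)}.
\]
Take $n=\lfloor\sqrt k\,L(w_+)/(aD(k,t))\rfloor$. For small $c$ this is at
least $2$, because $\ln D(k,t)\le\ln2+k\Hb(c)$. Then
$nD(k,t)F_k(w)\le e^{-\eps(w_+-w)}$, and Proposition~\ref{prop:mask}
yields
\[
P_e\le\Pr[W>w_+]+\frac{C_0}{\sqrt k}\sum_{j\ge0}e^{-\eps j}\le\beta.
\]
For fixed $t$ the two bounds agree up to $O(1)$, since
$D(k,t)\le2(2k)^s$.
\end{proof}

\begin{corollary}[Shift of the threshold]\label{cor:shift}
Let $k_t(n)$ be the least number of silos in a $t$-silent $\RR$ system on
$n$ persons with $P_e\le\beta$. As $n\to\infty$:
\begin{enumerate}
\item[(a)] for fixed $t$,
$\displaystyle k_t(n)=k_0(n)+\lfloor t/2\rfloor\frac{\ln\ln n}{I_\eps}+O(1)$;
\item[(b)] for $t=t(n)$, we have $k_t(n)\sim\ln n/I_\eps$ if and only if
$t=o(\ln n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Deleting the person with the largest conditional error does not increase
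$P_e$. So $k_t=k_t(n)$ is the least $k$ with $N(k,t)\ge n$. It tends to
infinity because $1-P_e\le2^k/n$.

For fixed $t$, Theorem~\ref{thm:price} at $k_t$ and $k_t-1$ gives
$\Lambda(k_t)-s\ln k_t=\ln n+O(1)$. Hence $k_t\sim\ln n/I_\eps$ and
$\Lambda(k_t)-\Lambda(k_0)=s\ln\ln n+O(1)$. Part~(a) follows from
$\Lambda'(k)=I_\eps+O(k^{-1/2})$.

For (b), note that $k_t\ge k_0\sim\ln n/I_\eps$. If $t=o(\ln n)$ and
$k=\Theta(\ln n)$, then $\ln D(k,t)=o(k)$, which gives the matching upper
bound. Conversely, suppose that $k_t\sim\ln n/I_\eps$ and that
$t=\Omega(\ln n)$ along a subsequence. These systems are
$\lfloor\gamma k_t\rfloor$-silent for some fixed
$0<\gamma<\min\{c,\rho^2/2\}$. The converse in Theorem~\ref{thm:price}
then gives $\ln n\le(I_\eps-\Omega(1))k_t$, a contradiction.
\end{proof}

\section{Impossibility of Hiding from Large Coalitions}\label{sec:imp}

\subsection{Arbitrary Mechanisms}

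Write $\mathrm{kl}(a\|\sigma)$ for the relative entropy between Bernoulli
laws with means $a$ and $\sigma$.

\begin{theorem}[Collapse of leakage]\label{thm:collapse}
Let $t<k$, $\sigma=\tanh^2(\eps/4)$ and $a=(t+1)/(2k)$. If $a\ge\sigma$,
then every $t$-silent system of $k$ $\eps$-DP silos satisfies
\[
\TV(P_z,P_{z'})\le\exp\bigl(-k\,\mathrm{kl}(a\|\sigma)\bigr)
\qquad\text{for all }z,z'.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: a quadratic deformation of one mechanism.}
Fix a mechanism $M$. Let $\pi=\min_xM(x)$ be its privacy
blanket~\cite{BBGN}, so that $\pi\le M(x)\le e^\eps\pi$. The measures
\[
A_x=\frac{e^\eps\pi-M(x)}{e^\eps-1},\qquad
A'_x=\frac{e^\eps(M(x)-\pi)}{e^\eps-1}
\]
are nonnegative, they sum to $M(x)$, and their masses do not depend
on $x$. Let $\Gamma$ be a random variable equal to $1$ with probability
$\|A_x\|$ and to $e^{-\eps/2}$ with probability $\|A'_x\|$. Put
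$c=\E\Gamma/\E\Gamma^2$ and
$\psi_\zeta(\gamma)=c\gamma+\zeta(1-c\gamma)$. Define
\[
M^\zeta(x)=\psi_\zeta(1)^2A_x+\psi_\zeta(e^{-\eps/2})^2A'_x.
\]
Then $M^1(x)=M(x)$. The coefficient of $M(x)$ in $M^\zeta(x)$ is
$(e^\eps\psi_\zeta(e^{-\eps/2})^2-\psi_\zeta(1)^2)/(e^\eps-1)$, which
vanishes at $\zeta=0$. So there are scalar polynomials $f,g$, independent
of $x$, with
\begin{equation}\label{eq:deform}
M^\zeta(x)=f(\zeta)\,\pi+\zeta g(\zeta)\,M(x).
\end{equation}

\textbf{Step 2: its norm.}
Since $\E[\Gamma(1-c\Gamma)]=0$,
\[
\|M^\zeta(x)\|\le\E|\psi_\zeta(\Gamma)|^2=1-\sigma'+\sigma'|\zeta|^2,
\qquad\sigma'=1-\frac{(\E\Gamma)^2}{\E\Gamma^2}.
\]
The identity $\Gamma^2+e^{-\eps/2}=(1+e^{-\eps/2})\Gamma$ and the AM--GM
inequality give
$2e^{-\eps/4}(\E\Gamma^2)^{1/2}\le(1+e^{-\eps/2})\E\Gamma$. Equivalently,
$\sigma'\le\sigma$.

\textbf{Step 3: a zero of high order.}
Let $G(\zeta)=\sum_x\phi(x)\bigotimes_iM_i^\zeta(x_i)$, where
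$\phi=(\mu_z-\mu_{z'})/2$. Expand the product using~\eqref{eq:deform}.
The term indexed by $S\subseteq[k]$ is $\zeta^{|S|}$ times a scalar
polynomial times $(P_z^S-P_{z'}^S)\otimes\bigotimes_{i\notin S}\pi_i$.
It vanishes for $|S|\le t$, so $G(\zeta)/\zeta^{t+1}$ is a polynomial.
The maximum principle gives, for every $r\ge1$,
\[
\TV(P_z,P_{z'})=\|G(1)\|\le r^{-(t+1)}(1-\sigma+\sigma r^2)^k.
\]
Take $r^2=a(1-\sigma)/(\sigma(1-a))$.
\end{proof}

Since $2\sigma\le\eps^2/8$, the theorem gives
$k^*(n,t,0,\eps)\ge(1-o(1))\,8t/\eps^2$ as $t\to\infty$ with $\eps$ fixed.

\subsection{The Phase Boundary for Randomized Response}

Put $\tau_\eps=1-\sech(\eps/2)=1-\sqrt{1-\rho^2}$. For
$0\le\tau\le\tau_\eps$, define
\[
R_\eps(\tau)=I_\eps-\int_0^\tau\arcosh\frac{\rho}{\sqrt{u(2-u)}}\,du.
\]
This function decreases strictly from $I_\eps$ to $0$
(Appendix~\ref{app:calc}).

\begin{theorem}[Phase boundary]\label{thm:phase}
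Fix $\eps>0$. Let $k\to\infty$ with $n\ge2$, $t/k\to\tau>0$ and
$(\ln n)/k\to R$.
\begin{enumerate}
\item[(a)] If $\tau<\tau_\eps$ and $R>R_\eps(\tau)$, then
$\Pi(k,t,n)\to0$.
\item[(b)] If $\tau<\tau_\eps$ and $R<R_\eps(\tau)$, then
$\Pi(k,t,n)\to1$.
\item[(c)] If $\tau>\tau_\eps$, then $\Pi(k,t,n)\le1/n+e^{-\Omega(k)}$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:lp}, parts (a) and (c) bound the success probability of
every $t$-silent $\RR$ system. Part~(b) says that below the curve some
$t$-silent system with uniform records has a transcript that identifies
a person with posterior probability tending to $1$.

\begin{proof}
Let $b(w)=2^{-k}\binom kw$ and $J=\{w:|w-qk|\le k^{2/3}\}$. Then
$\Pr[W\in J]\to1$, and $L=e^{kI_\eps+o(k)}$ on $J$. Let $K_j$ and $Q_j$
be the orthonormal polynomials for the probability weights $b$ and
$b^2/\sum_wb(w)^2$, respectively. For $\tau<\tau_\eps$,
Appendix~\ref{app:calc} proves that, uniformly for $w\in J$,
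\begin{equation}\label{eq:growth}
K_s(w)^2=e^{k(I_\eps-R_\eps(\tau))+o(k)},\qquad
\max_{j\le t}|Q_j(w)|=e^{k(I_\eps-R_\eps(\tau))+o(k)}.
\end{equation}

\textbf{(a)} Apply~\eqref{eq:major} to $p=K_s^2\cdot\max_J(L/K_s^2)$.
By~\eqref{eq:growth}, $\E\,p(B)=e^{kR_\eps(\tau)+o(k)}=o(n)$.

\textbf{(b)} Let $p=\sum_{j\le t}c_jQ_j$ be any polynomial of degree at
most $t$. Expectations below are with respect to $B$. Since
$\sum_wb(w)^2\ge1/(k+1)$,
\[
\sum_jc_j^2=\frac{\sum_wp(w)^2b(w)^2}{\sum_wb(w)^2}\le(k+1)(\E|p|)^2.
\]
By Cauchy--Schwarz, $|p(w)|\le(k+1)\max_{j\le t}|Q_j(w)|\;\E|p|$. Using
$b\le1/L$ and~\eqref{eq:growth}, we obtain
\[
\E[|p|\mathbf 1_J]\le e^{-kR_\eps(\tau)+o(k)}\,\E|p|\le\frac{\E|p|}{n+1}
\]
for large $k$, uniformly in $p$. The integrand $p/n+(L-p)_+$
of~\eqref{eq:Pi} is at least $L-|p|$. As $n\ge2$, it is also at least
$|p|/n$. Use the first bound on $J$ and the second off $J$. The objective
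in~\eqref{eq:Pi} is then at least
\[
\Pr[W\in J]-\E[|p|\mathbf 1_J]+\tfrac1n\E[|p|\mathbf 1_{J^c}]
\ge\Pr[W\in J].
\]

\textbf{(c)} On $\{0,1\}^k$ we have
\[
\sqrt{L(|x|)}=\prod_{i=1}^k
\Bigl(\sqrt{1-\tau_\eps/2}+(-1)^{x_i}\sqrt{\tau_\eps/2}\Bigr).
\]
Let $f$ be the sum of the terms of Fourier degree at most $s$. It is a
polynomial of degree at most $s$ in $|x|$. By Parseval's identity,
$\E f^2\le1$ and $\E(\sqrt L-f)^2=\Pr[\Bin(k,\tau_\eps/2)>s]$. Take
$p=f^2$ and apply Cauchy--Schwarz to $L-p=(\sqrt L-f)(\sqrt L+f)$. This
gives
\[
\Pi(k,t,n)\le\frac1n+2\Pr[\Bin(k,\tau_\eps/2)>s]^{1/2}.
\]
The last term is exponentially small when $\tau>\tau_\eps$.
\end{proof}

\begin{corollary}[Perfect versus semantic secrecy]\label{cor:wiretap}
Consider a type~II wiretap channel whose main channel is binary symmetric
with crossover probability $(1-\rho)/2$, where $0<\rho<1$. The
eavesdropper reads a fraction $\tau$ of the transmitted bits, of her
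choice. If
\[
1-\sqrt{1-\rho^2}<\tau<\rho^2,
\]
then the semantic-security capacity is positive. Under perfect secrecy,
however, a uniform one-bit message sent at blocklength $k$ is decoded
correctly with probability at most $1/2+e^{-\Omega(k)}$.
\end{corollary}

\begin{proof}
By~\cite{GCP}, the semantic-security capacity is the maximum of
$I(U;Y)-\tau I(U;X)$ over Markov chains $U-X-Y$. Take $U,X$ to be uniform
bits with correlation $\gamma$. The objective is
$(\rho^2-\tau)\gamma^2/2+O(\gamma^4)$, which is positive for small
$\gamma$. A perfectly secret code is a $\lfloor\tau k\rfloor$-silent
$\RR$ system, so Lemma~\ref{lem:lp}(a) and Theorem~\ref{thm:phase}(c)
apply.
\end{proof}

\section{Discussion: Implications for Auditing}\label{sec:disc}

\paragraph{Small coalitions certify little.}
Under randomized response, verifying that every single silo is
uninformative moves the worst-case threshold by only $O(1)$ silos.
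Verifying all pairs moves it by $\ln\ln n/I_\eps+O(1)$. Verifying all
triples as well adds only $O(1)$ more (Corollary~\ref{cor:shift}).

\paragraph{Precision matters.}
A proof of exact silence for slightly more than an $\eps^2/8$ fraction of
the silos protects the whole transcript of a large system
(Theorem~\ref{thm:collapse}). An audit with tolerance $1/\mathrm{poly}(n)$
is much weaker. Once $k$ is a large multiple of $\ln n/\eps^2$, it cannot
exclude identification unless it covers coalitions of size $\Omega(k)$
(Remark~\ref{rem:regimes}).

\paragraph{Coordination can hide leakage.}
Assumption~\ref{asm:noise} cannot be dropped. Start from an identifying
system of $m=O(\ln n/\eps^2)$ silos. Let $t$ further silos first publish
independent uniform $m$-bit strings. Original silo $j$ then adds the
$j$th bits of all these strings to its report, modulo $2$. Each report is
$\eps$-DP given the earlier ones. A coalition of size $t$ that contains
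an original silo misses one of the strings, and so learns nothing. This
gives exact silence with only $t+O(\ln n/\eps^2)$ silos.

\section{Conclusion}\label{sec:conc}

Pure synergy suffices for de-anonymization, and its cost is additive. For
$\eps\le1$, hiding from all coalitions of size $t$ changes the threshold
from $\Theta(\ln n/\eps^2)$ to $\Theta((t+\ln n)/\eps^2)$.
Theorem~\ref{thm:main} gives the order at every tolerance $\eta\le1/2$.
Under randomized response and for fixed $t$, the threshold is determined
to within $O(1)$ silos.

\paragraph{Scope and limitations.}
When $t$ is proportional to $k$, we do not determine the exact boundary
for \emph{average} identification error. Theorem~\ref{thm:phase} is a
converse for that quantity. It is shown to be exact only for the
worst-case transcript, which may be rare. The two bounds on the price in
Theorem~\ref{thm:price} agree asymptotically for $2\le t\le k^{o(1)}$,
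and differ by a factor of at most $2+o(1)$ for larger $t=o(k)$. Our
constructions use designed correlations and exhaustive decoding. We make
no claim about how often such correlations occur in real data.

\appendix

\section{Explicit Calculations for Theorem~\ref{thm:phase}}\label{app:calc}

\subsection{The endpoint of the curve}

Write $\arcosh(\rho/a)=\int_a^\rho(r^2-a^2)^{-1/2}\,dr$ and exchange the
order of integration:
\[
\int_0^{\tau_\eps}\arcosh\frac{\rho}{\sqrt{u(2-u)}}\,du
=\int_0^\rho\!\int_0^{1-\sqrt{1-r^2}}
\frac{du\,dr}{\sqrt{(1-u)^2-(1-r^2)}}
=\int_0^\rho\artanh r\,dr=I_\eps.
\]
Thus $R_\eps(\tau_\eps)=0$. The integrand is positive on $(0,\tau_\eps)$,
so $R_\eps$ is strictly decreasing.

\subsection{Proof of~\eqref{eq:growth}}

\textbf{Recurrences.}
The $K_j$ are Krawtchouk polynomials. The $Q_j$ are Hahn polynomials with
both parameters equal to $-k-1$. Normalize each to have positive leading
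coefficient in $\xi=k-2w$. By~\cite[\S9.5 and \S9.11]{KLS}, both families
satisfy
\[
\xi P_j=a_{j+1}P_{j+1}+a_jP_{j-1},\qquad P_0=1,\quad P_{-1}=0,
\]
where $a_j>0$ is given, respectively, by
\[
a_j^2=j(k+1-j)\qquad\text{and}\qquad
a_j^2=\frac{j(2k+2-j)}{4-(k+1-j)^{-2}}.
\]
In the first case put $m=s$ and $u_j=2j/k$. In the second put $m=t$ and
$u_j=j/k$. In both cases $a_1\le\dots\le a_m$ for large $k$, and
uniformly for $1\le j\le m$,
\[
2a_j=(1+o(1))\,k\sqrt{u_j(2-u_j)}.
\]
For $w\in J$ we have $\xi=(\rho+o(1))k$. Also $\tau<\tau_\eps$ implies
$\sqrt{\tau(2-\tau)}<\rho$. Hence the numbers
$\theta_j=\arcosh(\xi/(2a_j))$ are defined, are nonincreasing in $j$, and
are bounded below by a positive constant. Moreover, uniformly in $j$
and $w$,
\begin{equation}\label{eq:theta}
\theta_j=\arcosh\frac{\rho}{\sqrt{u_j(2-u_j)}}+o(1).
\end{equation}

\textbf{Ratios.}
Put $r_j=a_jP_j/P_{j-1}$, so that $r_1=\xi$ and
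$r_{j+1}=\xi-a_j^2/r_j$. We compare $r_j$ with
\[
\nu_j=a_je^{\theta_j}
=\tfrac12\Bigl(\xi+\sqrt{\xi^2-4a_j^2}\Bigr)\in[\xi/2,\xi].
\]
This sequence is nonincreasing and satisfies $\nu_j=\xi-a_j^2/\nu_j$. The
differences $d_j=r_j-\nu_j$ obey
\[
d_1=\xi-\nu_1,\qquad
d_{j+1}=(\nu_j-\nu_{j+1})+\frac{a_j^2}{r_j\nu_j}\,d_j.
\]
By induction $d_j\ge0$. Therefore $r_j\ge\nu_j>a_j$, which shows that all
the ratios are defined and that $1=P_0<P_1<\dots<P_m$. It also gives
$a_j^2/(r_j\nu_j)\le e^{-2\theta_m}$. Summing the recurrence for $d_j$
yields
\[
(1-e^{-2\theta_m})\sum_{j=1}^md_j\le\xi-\nu_m\le\xi/2.
\]
Since $P_m=\prod_{j\le m}e^{\theta_j}(1+d_j/\nu_j)$ and $\nu_j\ge\xi/2$,
we conclude that
\[
\ln P_m=\sum_{j=1}^m\theta_j+O(1).
\]

\textbf{Summation.}
The function of $u$ in~\eqref{eq:theta} is monotone and integrable at
$0$, so its Riemann sums converge. The mesh is $2/k$ in the Krawtchouk
case and $1/k$ in the Hahn case. Hence both $2\ln K_s(w)$ and
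$\ln Q_t(w)$ equal $k(I_\eps-R_\eps(\tau))+o(k)$. Finally,
$\max_{j\le t}|Q_j(w)|=Q_t(w)$ by the monotonicity above. This
proves~\eqref{eq:growth}.\qed

\end{document}
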